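# Online Learning with a Small Vocabulary of Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many different hints a player needs in online linear optimization. Before each round, the player fixes a rule that assigns one of $k$ hints to every loss vector, and the adversary knows this rule. On every convex body in $\mathbb R^d$, polytopes included, the minimax regret is $\Theta(\sqrt T)$ if $k\le d$ and is bounded independently of $T$ if $k\ge d+1$. Above the threshold, the worst-case regret is $\sqrt{d/\ln(k/d)}$ up to logarithmic factors. Below it, we determine the exact coefficient of $\sqrt T$ for every body, through a parabolic equation driven by the $k$-th largest eigenvalue of the Hessian. If the rule may not depend on past losses, a polytope instead requires as many hints as it has vertices.

## 1 Introduction

A little advance information can change the difficulty of online linear optimization. Without it, the optimal regret over $T$ rounds is of order $\sqrt T$. Dekel, Flajolet, Haghtalab and Jaillet [11] showed that a *hint*, a unit vector $v_t$ with $v_t^\top c_t\ge\alpha\|c_t\|$ for the coming loss vector $c_t$, brings the regret down to $O(\log T)$ on strongly convex sets. They also showed that on a polytope it stays at $\Omega(\sqrt T)$.

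One of their algorithms draws the hints from a finite set $\mathcal V$, and its regret bound grows with $|\mathcal V|$. We treat $|\mathcal V|$ as a resource instead. If the player decides what the hints mean, how small can the vocabulary be? Does curvature still matter?

More formally, let $\mathcal K\subseteq\mathbb R^d$ be a convex body. On round $t$, the player uses the past losses to choose a *code* $\chi_t$ that maps loss vectors to $\{1,\dots,k\}$. The adversary sees $\chi_t$ and picks $c_t$. The player observes $\chi_t(c_t)$, plays $x_t\in\mathcal K$, and then observes $c_t$. We write $\mathcal R_k(T,\mathcal K)$ for the minimax value of the regret
$$\sum_{t=1}^T c_t^\top x_t-\min_{x\in\mathcal K}\sum_{t=1}^T c_t^\top x .$$
Actions and losses lie in the Euclidean unit ball. For radii $R$ and $G$, all bounds are multiplied by $GR$.

In Section 3, we show that $d+1$ hints guarantee regret at most $d^2$ on every convex body and for every $T$. This follows from a statement about the hints of [11]. If the player chooses the inner product in which the margin $\alpha$ is measured, then even malicious hints give regret at most $d/\alpha$.

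In Section 4, we improve the dependence on the dimension. For every $k>d$ and every $\mathcal K$,
$$\mathcal R_k(T,\mathcal K)=O\Big(1+\sqrt{\tfrac{d}{\ln(k/d)}}\cdot\ln d\cdot\sqrt{\ln T}\Big).$$
This is $\tilde O(d)$ with $d+1$ hints and $\tilde O(\sqrt d)$ with $2d$ hints.

In Section 5, we prove that for $k\le d$ the ratio $\mathcal R_k(T,\mathcal K)/\sqrt T$ converges, and we identify the limit. For an ellipsoid, it is within a factor $\sqrt{\pi/2}$ of the $k$-th longest semi-axis. For $k=d$ and a symmetric body, it equals $\sqrt{2/\pi}$ times the inradius.

In Section 6, we prove three lower bounds. With $d$ hints, the regret is $\Omega(\sqrt T)$ on every body. The bound of Section 4 is tight on the ball up to its logarithmic factors. Finally, the code must depend on the past: on the cube, codes fixed in advance need $2^d$ hints rather than $d+1$.

### 1.1 Comparison with Other Models of Hints

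Bhaskara et al. [4] removed the dimension from the bound of [11] and allowed invalid hints. Taking $\mathcal V$ to be a regular simplex, their algorithm has regret $O(d\log T)$ on the ball with $d+1$ hints. Molinaro [20] reached bodies without curvature at the price of a multiplicative loss against the benchmark. Our bounds need no curvature and have no such loss, because our player controls the meaning of the hints.

The closest model is that of queried hints, introduced by Bhaskara et al. [5]. There, the player learns which of two *randomly drawn* actions is better, and the adversary does not see the draws. They obtain expected regret independent of $T$. Di Gregorio et al. [12] treat noisy and infrequent comparisons in this model. Our players are deterministic, and our guarantees hold on every loss sequence. Our threshold shows that, without hidden randomness, the number of actions to be compared rises from two to exactly $d+1$. Gupta and Ramdas [17] found a related one-dimensional effect in calibration, where a deterministic forecaster benefits from offering two forecasts.

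We borrow several ideas. Section 3 uses a smoothed leader [18, 1] with log-Lipschitz noise, as in [5]. Section 4 offsets the variance term of exponential weights by the gain from a comparison, as in [12], and uses the Gaussian-regularized weights of [16]. The equation in Section 5 is a variant of one studied by Blanc, Esteve and Rossi [7] through a random-walk game. Drenska and Kohn [13] obtained limits of this type for experts without hints. To our knowledge, the threshold and the rates on both sides of it are new. We make no claims about running time.

## 2 Preliminaries

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball, and $\mathcal K\subseteq B$ is compact and convex with nonempty interior. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. The eigenvalues of a symmetric matrix are ordered $\lambda_1\ge\dots\ge\lambda_d$.

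It is convenient to work with gains $g_t=-c_t$ and their sums $S_t=g_1+\dots+g_t$. Let $h_F(g)=\max_{x\in F}g^\top x$ and $h=h_{\mathcal K}$. The regret is then $h(S_T)-\sum_t g_t^\top x_t$.

The player's responses to the $k$ hints form a *menu* $F_t\subseteq\mathcal K$ of at most $k$ points, and its gain is at most $h_{F_t}(g_t)$. The code that names the best point of the menu attains this gain. Hence $\mathcal R_k(T,\mathcal K)=V_T(0)$, where
$$V_0=h,\qquad V_{n+1}(S)=\inf_{F\subseteq\mathcal K,\ 1\le|F|\le k}\ \sup_{g\in B}\ \big[V_n(S+g)-h_F(g)\big].\tag{1}$$

The *margin* of a finite set $\mathcal V\subseteq B$ is $\min_{\|c\|=1}h_{\mathcal V}(c)$. Let $\alpha(d,k)$ be the largest margin of $k$ points in dimension $d$. A regular simplex inscribed in the unit sphere has margin $1/d$. If $k\le d$, the points lie in a hyperplane, and one of its two normals shows that $\alpha(d,k)\le0$.

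**Proposition 2.1.** *For $k>d\ge1$, we have $\alpha(d,k)\le C\sqrt{\ln(k/d)/d}$. For $d<k\le2d$, some $k$ unit vectors have margin at least $\frac12\sqrt{\ln(k/d)/d}$.*

The upper bound is due to Tikhomirov [21] for $k\le2d$, and follows from the volume bound of Bárány and Füredi [3] for larger $k$. For the construction, split $\mathbb R^d$ into $j=k-d$ orthogonal blocks of dimension at most $2d/j$, and place a regular simplex in each. A unit vector has norm at least $1/\sqrt j$ in some block. So the margin is at least $\sqrt j/(2d)$, and $j/d\ge\ln(k/d)$.

We also use the following known facts.

**Proposition 2.2.** *Let $X$ have a log-concave density supported on $\mathcal K$, with mean $m$ and covariance $\Sigma$. For $g\in\mathbb R^d$, let $Y=g^\top(X-m)$ and $s=\|\Sigma^{1/2}g\|$.*

- *(a) $\mathbb P[Y\ge0]\ge1/e$ (see [19]).*
- *(b) If $s\le1/C_1$, then $\ln\mathbb Ee^Y\le\frac12(1+C_1s)s^2$.*
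- *(c) $m+C_1^{-1}\Sigma^{1/2}B\subseteq\mathcal K$.*
- *(d) If the density is $e^{-U}$ on $\mathcal K$ and $\nabla^2U\succeq M^{-1}\succ0$, then $\Sigma\preceq M$ [10].*
- *(e) Let $\Gamma$ be a standard Gaussian vector. For every nonnegative, convex, positively homogeneous $N:\mathbb R^d\to\mathbb R$, we have $\mathbb EN(\Gamma)\le C\ln d\cdot\mathbb EN(\Sigma^{-1/2}(X-m))$ [6, Corollary 1.6].*

Parts (b) and (c) follow from Borell's inequality $(\mathbb E|Y|^j)^{1/j}\le Cjs$ [9]. For (b), expand the exponential. For (c), Hölder's inequality gives $h(g)-g^\top m\ge\frac12\mathbb E|Y|\ge s/C_1$.

## 3 Constant Regret with $d+1$ Hints

A natural first attempt is to fix a regular simplex and ask for the vertex best aligned with $c_t$. This hint is always valid with margin $1/d$, yet it fails on the square (Theorem 6.3). Near an edge, the player has plenty of room along the edge and almost none across it. A hint that points across the edge is therefore wasted.

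The remedy is to ask about $A_tc_t$, where the matrix $A_t$ discounts the directions in which the player has no room. A smoothed support function supplies such a matrix. Fix $\alpha\in(0,1]$, let $Z$ have density $f(z)\propto e^{-\alpha\|z\|}$, and define
$$\Psi(S)=\mathbb E\,h(S+Z),\qquad m(S)=\nabla\Psi(S),\qquad A(S)=\nabla^2\Psi(S).$$
The function $\Psi$ is convex. It is $C^2$ because $\nabla h$ is bounded and $\nabla f$ is integrable. The next lemma shows that $A(S)$ measures both the room available to the player and the curvature it must pay for.

**Lemma 3.1.** *For all $S\in\mathbb R^d$ and $v,g\in B$,*
$$m(S)-\tfrac1\alpha A(S)v\in\mathcal K\qquad\text{and}\qquad\Psi(S+g)-\Psi(S)\le g^\top m(S)+\|A(S)g\|.$$

*Proof.* Let $X=\nabla h(S+Z)$, which exists and lies in $\mathcal K$ almost surely, and let $\Theta=Z/\|Z\|$. Then $m(S)=\mathbb EX=\int\nabla h(y)f(y-S)\,dy$. Differentiating the density gives $A(S)=\alpha\,\mathbb E[X\Theta^\top]$, so
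$$m(S)-\tfrac1\alpha A(S)v=\mathbb E\big[(1-\Theta^\top v)X\big].$$
The weights $1-\Theta^\top v$ are nonnegative and have mean one. This proves the first claim.

For the second claim, write
$$\Psi(S+w)+\Psi(S-w)-2\Psi(S)=\int\big[h(y+w)+h(y-w)-2h(y)\big]f(y-S)\,dy .$$
The bracket is nonnegative, and $f(y-S')\le e^{\|S'-S\|}f(y-S)$. Letting $w\to0$ gives $A(S')\preceq e^{\|S'-S\|}A(S)$. Taylor's formula now yields
$$\Psi(S+g)-\Psi(S)-g^\top m(S)\le g^\top A(S)g\int_0^1(1-\tau)e^\tau d\tau\le\|A(S)g\|.\qquad\square$$

> **Algorithm 1** $\mathcal A_{\rm reweight}$
>
> For $t=1,2,\dots$
> 1. Announce $A_t=A(S_{t-1})$. Receive any unit vector $v_t$ with $v_t^\top A_tc_t\ge\alpha\|A_tc_t\|$.
> 2. Play $x_t=m(S_{t-1})-\frac1\alpha A_tv_t$ and observe $c_t$.

**Theorem 3.2.** *For every $\mathcal K$, every $T$, and every choice of valid hints, Algorithm 1 has regret at most $d/\alpha$. In particular,*
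$$\mathcal R_{d+1}(T,\mathcal K)\le d^2 .$$

*Proof.* By Lemma 3.1, $x_t\in\mathcal K$. Since $A_t$ is symmetric and the hint is valid,
$$g_t^\top x_t\ge g_t^\top m(S_{t-1})+\|A_tg_t\|\ge\Psi(S_t)-\Psi(S_{t-1}).$$
Jensen's inequality gives $\Psi\ge h$. Summing over $t$, the regret is at most $\Psi(0)\le\mathbb E\|Z\|=d/\alpha$. For the last claim, take $\alpha=1/d$ and let $\chi_t(c)$ name the vertex $v$ of a fixed regular simplex that maximizes $v^\top A_tc$. $\square$

The model of [11] is the case $A_t=I$. Its lower bound for polytopes thus relies on the inner product being fixed.

## 4 Near-Optimal Regret Bounds for $k>d$

The menus of Algorithm 1 lie in an ellipsoid inside $\mathcal K$. This can be wasteful, because a few well-placed points can reach much farther than an entire ellipsoid. We find such points with the help of a log-concave distribution on $\mathcal K$.

Let $L>0$, and let $q\ge0$ be a convex quadratic function. Let $\mu_S$ be the distribution on $\mathcal K$ with density proportional to $e^{(S^\top x-q(x))/L}$, and set
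$$\Phi(S)=L\ln\Big(\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{(S^\top x-q(x))/L}dx\Big).$$
Then $\Phi$ is convex, $\Phi(0)\le0$, and $\nabla\Phi(S)$ is the mean of $\mu_S$. Moreover,
$$\Phi(S+g)-\Phi(S)=L\ln\mathbb E_{X\sim\mu_S}e^{g^\top X/L}.\tag{2}$$

**Lemma 4.1.** *If $\|S\|\le T$, then*
$$\Phi(S)\ge\max_{x\in\mathcal K}\big[S^\top x-q(x)\big]-Ld\ln T-2-\tfrac1T\max_{\mathcal K}q .$$

*Proof.* The function $\ell(x)=S^\top x-q(x)$ is concave and varies by at most $2T+\max_{\mathcal K}q$ on $\mathcal K$. Let $x^*$ maximize it. On the set $(1-\frac1T)x^*+\frac1T\mathcal K$, we have $\ell\ge\ell(x^*)-2-\frac1T\max_{\mathcal K}q$. This set carries a fraction $T^{-d}$ of the volume. $\square$

For suitable constants $C_0\ge2$ and $C_2$, define
$$\rho=\tfrac12\sqrt{\ln(k/d)}\quad\text{if }k\ge C_0d,\qquad\qquad\rho=\frac{\sqrt{\ln(k/d)}}{C_2\ln d}\quad\text{if }d<k<C_0d .$$

**Lemma 4.2.** *Let $q(x)=\|x\|^2/(2\rho^2L)$. For every $S$, there is a menu $F(S)\subseteq\mathcal K$ of at most $k$ points such that*
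$$\Phi(S+g)-\Phi(S)\le h_{F(S)}(g)\qquad\text{for all }g\in B.$$

*Proof.* By Proposition 2.2(d), every $\mu_{S'}$ has covariance at most $\rho^2L^2I$.

*Case $k\ge C_0d$.* Put $\epsilon=e^{-2-\rho^2}$. By the $\epsilon$-net theorem [8], some set $F\subseteq\mathcal K$ of at most $Cd\epsilon^{-1}\ln(1/\epsilon)$ points meets every closed halfspace of $\mu_S$-measure at least $\epsilon$. For large $C_0$, its size is at most $Cd\epsilon^{-2}=Ce^4\sqrt{kd}\le k$.

Fix a nonzero $g\in B$. Let $\nu=\mu_{S+g}$ and $E=\{x:g^\top x\ge g^\top\nabla\Phi(S+g)\}$. The function $\Lambda(\tau)=\Phi(S+\tau g)/L$ satisfies $\Lambda''\le\rho^2$ by the covariance bound. Hence
$$\mathbb E_{\mu_S}\big[(d\nu/d\mu_S)^2\big]=e^{\Lambda(2)-2\Lambda(1)+\Lambda(0)}\le e^{\rho^2}.$$
Proposition 2.2(a) and the Cauchy–Schwarz inequality give $e^{-2}\le\nu(E)^2\le e^{\rho^2}\mu_S(E)$. Therefore $F$ meets $E$, and by convexity
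$$h_F(g)\ge g^\top\nabla\Phi(S+g)\ge\Phi(S+g)-\Phi(S).$$

*Case $d<k<C_0d$.* Let $m$ and $\Sigma$ be the mean and covariance of $\mu_S$. Let $N$ be the Minkowski functional of $\Sigma^{-1/2}(\mathcal K-m)$. By Proposition 2.2(e), $\mathbb EN(\Gamma)\le C\ln d$, so the mean of $N$ on the unit sphere is at most $C\ln d/\sqrt d$. By Proposition 2.2(c), $N$ is $C_1$-Lipschitz. Concentration on the sphere then shows that, for $r=\sqrt d/(C_3\ln d)$, a uniform unit vector $\theta$ satisfies
$$\mathbb P[N(r\theta)>1]<\tfrac1{2d}.$$

Let $k'=\min(k,2d)$, and take the $k'$ unit vectors of Proposition 2.1. Rotate them uniformly at random. By a union bound, some rotation $v_1,\dots,v_{k'}$ satisfies
$$F=\{m+r\Sigma^{1/2}v_j:\ j\le k'\}\subseteq\mathcal K .$$
Let $s=\|\Sigma^{1/2}g\|$. Since $\ln(k'/d)\ge\ln(k/d)/\log_2C_0$, for large $C_2$ we have
$$h_F(g)\ge g^\top m+\frac{\sqrt{\ln(k'/d)}}{2C_3\ln d}\,s\ge g^\top m+\rho s .$$
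Also $s/L\le\rho\le1/C_1$ for large $C_2$. Thus (2) and Proposition 2.2(b) give
$$\Phi(S+g)-\Phi(S)\le g^\top m+s^2/L\le g^\top m+\rho s.\qquad\square$$

> **Algorithm 2** $\mathcal A_{\rm menu}$
>
> Set $L=1/(\rho\sqrt{d\ln T})$. For $t=1,\dots,T$:
> 1. Ask which point of $F(S_{t-1})$ has the smallest loss.
> 2. Play that point and observe $c_t$.

**Theorem 4.3.** *For every $\mathcal K$, $k>d$ and $T\ge2$, Algorithm 2 guarantees*
$$\mathcal R_k(T,\mathcal K)\le C\ln d\,\sqrt{\frac{d\ln T}{\ln(k/d)}}+2 .$$
*If $k\ge C_0d$, the factor $\ln d$ can be omitted.*

*Proof.* By Lemma 4.2, the total gain is at least $\Phi(S_T)-\Phi(0)\ge\Phi(S_T)$. Since $q\le1/(2\rho^2L)$ on $\mathcal K$, Lemma 4.1 bounds the regret by
$$\frac1{\rho^2L}+Ld\ln T+2=\frac{2\sqrt{d\ln T}}\rho+2.\qquad\square$$

## 5 Exact Regret Asymptotics for $k\le d$

A menu of $k$ points spans at most $k-1$ directions. If the loss has a component in those directions, the hint gives the player a first-order gain. This outweighs the second-order growth of the value function, so the adversary should play orthogonally to the menu. If the value function has Hessian $M$, she then collects
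$$\min_{\dim E=k-1}\ \max_{g\in B,\ g\perp E}\ \tfrac12g^\top Mg=\tfrac12\lambda_k(M)^+ ,$$
where $a^+=\max(a,0)$. In words, each additional hint cancels one eigenvalue. This suggests the equation
$$\partial_\tau u=\tfrac12\lambda_k(\nabla^2u)^+\quad\text{on }\mathbb R^d\times(0,\infty),\qquad u(\cdot,0)=h.\tag{3}$$

The operator in (3) is continuous and degenerate elliptic, so the comparison principle of [14, Theorem 2.1] applies. It states that a uniformly continuous viscosity subsolution that starts below a uniformly continuous supersolution stays below it.

The main difficulty in making the argument above rigorous is feasibility. The player may be very close to the boundary of $\mathcal K$, where the desired menu does not fit. The next lemma resolves this at a cost of $o(\sqrt T)$. Throughout the section, $\varepsilon=T^{-1/2}$, and $o(1)$ refers to $T\to\infty$.

**Lemma 5.1.** *Fix $k\le d$, $p\in\mathcal K$ and $H\succ0$, and let*
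$$W(z)=\max_{x\in\mathcal K}\big[z^\top x-\tfrac12(x-p)^\top H^{-1}(x-p)\big].$$
*With $k$ hints, the player can ensure, uniformly over $n\le T$ and all loss sequences, that*
$$W(\varepsilon S_n)-\varepsilon\sum_{t\le n}h_{F_t}(g_t)\le\frac n{2T}\lambda_k(H)+o(1).$$

*Proof.* Use the potential $\Phi$ with $L=1$ and $q(x)=\frac1{2\varepsilon}(x-p)^\top H^{-1}(x-p)$. At state $S$, let $m$ and $\Sigma$ be the mean and covariance of $\mu_S$. Proposition 2.2(d) gives $\Sigma\preceq\varepsilon H$.

Let $\Pi$ project onto the span of the top $k-1$ eigenvectors of $\Sigma$. Let $v_1,\dots,v_k$ form a regular simplex in the unit sphere of that span, with $v_1=0$ if $k=1$. The menu
$$F=\{m+C_1^{-1}\Sigma^{1/2}v_j:\ j\le k\}$$
lies in $\mathcal K$ by Proposition 2.2(c).

For $g\in B$, put $s=\|\Sigma^{1/2}g\|$ and $s_1=\|\Pi\Sigma^{1/2}g\|$. Both are at most $\theta=\sqrt{\varepsilon\lambda_1(H)}$. We have
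$$h_F(g)\ge g^\top m+\frac{s_1}{C_1k},\qquad s^2\le s_1^2+\lambda_k(\Sigma)\le\theta s_1+\varepsilon\lambda_k(H).$$
For large $T$, $\theta\le1/(C_1k)$. Then (2) and Proposition 2.2(b) yield
$$\Phi(S+g)-\Phi(S)\le g^\top m+\tfrac12(1+C_1\theta)s^2\le h_F(g)+\tfrac12(1+C_1\theta)\,\varepsilon\lambda_k(H).$$
Sum over $n$ rounds and multiply by $\varepsilon$. The claim follows because $\Phi(0)\le0$ and, by Lemma 4.1, $\varepsilon\Phi(S_n)\ge W(\varepsilon S_n)-o(1)$. $\square$

The adversary has a matching strategy.

**Lemma 5.2.** *Let $k\le d$ and $Q(y)=p^\top y+\frac12y^\top Hy$, with $H$ symmetric. For every $y$ and every menu $F$ of at most $k$ points, some unit vector $g$ satisfies*
$$Q(y+\varepsilon g)-Q(y)-\varepsilon h_F(g)\ge\tfrac12\varepsilon^2\lambda_k(H).$$

*Proof.* The span of the top $k$ eigenvectors of $H$ contains a unit vector $g$ orthogonal to all differences of points of $F$. For this vector, $h_F(g)+h_F(-g)=0$. The average of the left-hand side over $\pm g$ is therefore $\frac12\varepsilon^2g^\top Hg\ge\frac12\varepsilon^2\lambda_k(H)$. $\square$

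**Theorem 5.3.** *Let $1\le k\le d$. Equation (3) has a unique uniformly continuous viscosity solution $u$, and*
$$\lim_{T\to\infty}\frac{\mathcal R_k(T,\mathcal K)}{\sqrt T}=u(0,1)=:\kappa_k(\mathcal K).$$

*Proof.* **Compactness.** The values in (1) satisfy
$$V_n(S+y)\le V_n(S)+h(y),\qquad V_n\le V_{n+j}\le V_n+\sqrt j.\tag{4}$$
The first inequality follows by induction from the subadditivity of $h$. The second holds because the adversary may play $0$. For the third, gradient descent [22] gives $V_j(0)\le\sqrt j$, so $V_j\le V_0+\sqrt j$. Applying the recursion (1) to this inequality $n$ times gives the claim.

Let $u_T(z,\tau)=\varepsilon V_{\lfloor\tau T\rfloor}(z/\varepsilon)$. Then $u_T(\cdot,0)=h$, and by (4),
$$|u_T(z,\tau)-u_T(z',\tau')|\le\|z-z'\|+\sqrt{|\tau-\tau'|+1/T}.$$
So every subsequence has a further subsequence converging locally uniformly to a uniformly continuous function $u$. This limit is nondecreasing in $\tau$ and satisfies $u(z+y,\tau)\le u(z,\tau)+h(y)$. By the comparison principle, it suffices to show that every such limit solves (3).

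**Subsolution.** Suppose that $\tau_0>0$ and that, as $y\to0$ and $\sigma\downarrow0$,
$$u(z_0+y,\tau_0-\sigma)\le u(z_0,\tau_0)+p^\top y+\tfrac12y^\top My-a\sigma+o(\|y\|^2+\sigma).\tag{5}$$
We must show that $a\le\frac12\lambda_k(M)^+$. Assume otherwise.

Combining (5) with $u(z_0,\tau_0)\le u(z_0-y,\tau_0)+h(y)$ and scaling $y$ to zero gives $p^\top y\le h(y)$ for all $y$. Hence $p\in\mathcal K$. Let $M_+$ be the positive part of $M$. Choose $\delta>0$ so that $H=M_++2\delta I$ satisfies $a\ge\frac12\lambda_k(H)+\delta$, and set $Q(y)=p^\top y+\frac12y^\top Hy$. By (5), there is a positive $r<\frac12\min(1,\tau_0)$ such that
$$u(z_0+y,\tau_0-\sigma)-Q(y)+\tfrac\sigma2\lambda_k(H)\le u(z_0,\tau_0)-\tfrac{\delta r}2\tag{6}$$
whenever $\sigma\ge0$ and $r\le\|y\|^2+\sigma\le2r$.

Take $W$ as in Lemma 5.1. Let $x(z)$ be the maximizer in $W(z)$, and let $y(z)=H^{-1}(x(z)-p)$. The point $x(z)$ is the projection of $p+Hz$ onto $\mathcal K$ in the norm defined by $H^{-1}$. Thus $y(\cdot)$ is Lipschitz and $y(0)=0$. The optimality condition for $x(z)$ reads $h(z-y(z))=(z-y(z))^\top x(z)$. Substituting $x(z)=p+Hy(z)$ gives
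$$W(z)=Q(y(z))+h(z-y(z)).\tag{7}$$

Start the game (1) at $z_0/\varepsilon$ with $\lfloor\tau_0T\rfloor$ rounds left, and let the player apply Lemma 5.1 to the subsequent gains. Write $z_n=\varepsilon S_n$, $y_n=y(z_n)$ and $\sigma_n=n/T$. Stop at the first $n$ with $\|y_n\|^2+\sigma_n\ge r$. Each round moves $y_n$ by $O(\varepsilon)$, so for large $T$ this quantity is then at most $2r$. With suprema over the adversary's stopped plays,
$$\begin{aligned}u_T(z_0,\tau_0)&\le\sup\Big[u_T(z_0+z_n,\tau_0-\sigma_n)-\varepsilon\sum_{t\le n}h_{F_t}(g_t)\Big]\\&\le\sup\Big[u_T(z_0+y_n,\tau_0-\sigma_n)+h(z_n-y_n)-W(z_n)+\tfrac{\sigma_n}2\lambda_k(H)\Big]+o(1)\\&=\sup\Big[u_T(z_0+y_n,\tau_0-\sigma_n)-Q(y_n)+\tfrac{\sigma_n}2\lambda_k(H)\Big]+o(1).\end{aligned}$$
The first line iterates (1), the second uses (4) and Lemma 5.1, and the third uses (7). Although $z_n$ may be large, $y_n$ stays bounded. We may therefore pass to the limit, and (6) gives the contradiction $u(z_0,\tau_0)\le u(z_0,\tau_0)-\delta r/2$.

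**Supersolution.** Suppose that (5) holds with the inequality reversed. We must show that $a\ge\frac12\lambda_k(M)^+$. Monotonicity in $\tau$ gives $a\ge0$, so assume that $a<\frac12\lambda_k(M)$.

Choose $\delta>0$ so that $H=M-2\delta I$ satisfies $\frac12\lambda_k(H)\ge a+\delta$, and define $Q$ as before. For small $r$, the left-hand side of (6) is now at least $u(z_0,\tau_0)+\delta r/2$ on the same region. Let the adversary follow Lemma 5.2 at $y_n=\varepsilon S_n$, and stop as before. With the infimum over the player's stopped plays,
$$u_T(z_0,\tau_0)\ge\inf\Big[u_T(z_0+y_n,\tau_0-\sigma_n)-Q(y_n)+\tfrac{\sigma_n}2\lambda_k(H)\Big].$$
In the limit, $u(z_0,\tau_0)\ge u(z_0,\tau_0)+\delta r/2$, which is again a contradiction. $\square$

The constant can be computed or estimated in many cases. The proof of the following corollary is in Appendix A.

**Corollary 5.4.** *Let $1\le k\le d$.*

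- *(a) If $\mathcal K$ contains a $k$-dimensional ball of radius $r$, then $\kappa_k\ge r\sqrt{2/\pi}$.*
- *(b) If $\mathcal K=-\mathcal K$ has inradius $r$, then $\kappa_d=r\sqrt{2/\pi}$.*
- *(c) For a centered ellipsoid with semi-axes $a_1\ge\dots\ge a_d$, we have $a_k\sqrt{2/\pi}\le\kappa_k\le a_k$.*
- *(d) For every $\mathcal K$, we have $\kappa_k\le\sqrt{2/k}\cdot\mathbb Eh(\Gamma)$.*

For example, the $L_1$ ball has $\sqrt{2/(\pi k)}\le\kappa_k\le2\sqrt{\ln(2d)/k}$. On this polytope, a vocabulary far below the threshold already helps. On the Euclidean ball, as we show next, fewer than $d$ hints do not help at all.

## 6 Lower Bounds

We first show that the threshold of Theorem 3.2 is exact, with a bound that holds at every horizon.

**Theorem 6.1.** *If $k\le d$ and $\mathcal K$ contains a ball of radius $r$, then $\mathcal R_k(T,\mathcal K)\ge r\sqrt{T/3}$.*

*Proof.* The menu $F_t$ lies in a hyperplane. Let $g_t$ be a unit normal to it with a uniformly random sign. The player's expected gain is zero. Since $\mathbb ES_T=0$, the expected regret is $\mathbb Eh(S_T)\ge r\,\mathbb E\|S_T\|$.

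We have $\mathbb E\|S_t\|^2=t$ and $\mathbb E\|S_{t+1}\|^4\le\mathbb E\|S_t\|^4+6t+1$, so $\mathbb E\|S_T\|^4\le3T^2$. Hölder's inequality gives $\mathbb E\|S_T\|\ge T^{3/2}/\sqrt{3T^2}$. $\square$

On the ball, the orthogonal adversary of [2] gives more.

**Theorem 6.2.** *If $k<d$, then $\mathcal R_k(T,B)=\sqrt T$, exactly as without hints. If $k>d$, then*
$$\mathcal R_k(T,B)\ge\frac1C\min\Big\{\sqrt T,\ \sqrt{\frac d{\ln(k/d)}}\Big\}-1 .$$

*Proof.* Let $\beta=\alpha(d-1,k)$. Project $F_t$ onto a $(d-1)$-dimensional subspace orthogonal to $S_{t-1}$. By the definition of $\beta$, this subspace contains a unit vector $g_t$ with $h_{F_t}(g_t)\le\beta$. The adversary plays such vectors for $n\le T$ rounds and plays $0$ afterwards. Then $\|S_T\|=\sqrt n$, and the regret is at least $\sqrt n-\beta n$.

If $k<d$, then $\beta\le0$. Taking $n=T$ matches the upper bound $\sqrt T$ of gradient descent.

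If $k>d$, take $n=\min\{T,\lfloor1/(4\beta^2)\rfloor\}$, which gives regret at least $\sqrt n/2$. Since $\ln\frac k{d-1}\le3\ln\frac kd$, Proposition 2.1 gives $\beta\le C\sqrt{\ln(k/d)/d}$. $\square$

Thus, for $d<k\le2^d$ and $T\ge d^2$, Theorem 4.3 is optimal up to an additive constant and a factor $O(\ln d\sqrt{\ln T})$. We do not know whether this factor can be removed. In particular, the best horizon-free guarantee with $d+1$ hints lies between $\Omega(d)$ and $d^2$.

All of our codes depend on the past losses. Our last result shows that they must, even if the code may vary with the round.

**Theorem 6.3.** *Let $\mathcal K$ be a polytope with $N$ vertices, and suppose that $\chi_1,\dots,\chi_T$ are fixed before the game. If $k\ge N$, the player can guarantee regret at most zero. If $k<N$, every player has worst-case regret $\Omega(\sqrt T)$, with a constant that depends only on $\mathcal K$.*

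*Proof.* With $N$ hints, the code can name a best vertex. Suppose that $k<N$. Choose unit vectors $w_1,\dots,w_N$ such that $w_i^\top x$ is maximized over $\mathcal K$ only at the $i$-th vertex. On each round, two of the losses $-w_i$ receive the same hint. Hence some pair $i\ne j$ shares a hint on a set of $n\ge T/N^2$ rounds.

We now use a two-point argument in the spirit of Flajolet and Jaillet [15]. The function $\varphi(p)=h((1-p)w_i+pw_j)$ is convex and piecewise linear on $[0,1]$. It is not affine, since otherwise a maximizer at $p=1/2$ would be optimal for both $w_i$ and $w_j$. So there are $p_0\in(0,1)$, $b\in\mathbb R$ and $\gamma>0$ with
$$\varphi(p)\ge\varphi(p_0)+b(p-p_0)+\gamma|p-p_0|\qquad\text{for all }p\in[0,1].$$

On the $n$ selected rounds, draw $g_t=w_j$ with probability $p_0$ and $g_t=w_i$ otherwise, independently. On the other rounds, let $g_t=0$. The hints reveal nothing about the draws, so the player's expected gain is at most $n\varphi(p_0)$. Let $J$ count the draws of $w_j$. Then $h(S_T)=n\varphi(J/n)$, and the expected regret is at least $\gamma\,\mathbb E|J-np_0|=\Omega(\sqrt n)$. $\square$

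## A Proof of Corollary 5.4

Let $\xi$ be a standard normal variable.

**(a)** Let the ball have center $x_0$, and let $\Pi$ project onto its $k$ directions. Define
$$f(s,\tau)=\mathbb E|s+\sqrt\tau\,\xi|,\qquad w(z,\tau)=x_0^\top z+rf(\|\Pi z\|,\tau).$$
For $\tau>0$, the function $w$ is smooth. At $s=\|\Pi z\|$, its Hessian has the eigenvalue $rf_s/s$ with multiplicity $k-1$, the eigenvalue $rf_{ss}$ once, and $d-k$ zero eigenvalues. At $s=0$, read $f_s/s$ as $f_{ss}$.

The function $f_s$ is concave on $s\ge0$ and vanishes at $0$, so $f_s/s\ge f_{ss}>0$. Hence $\lambda_k(\nabla^2w)=rf_{ss}=2\partial_\tau w$. Since $w(\cdot,0)\le h$, comparison gives $\kappa_k\ge w(0,1)=r\sqrt{2/\pi}$.

**(b)** Choose a unit vector $\nu$ with $h(\nu)=h(-\nu)=r$, and let $w(z,\tau)=\mathbb Eh(z+\sqrt\tau\,\xi\nu)$. For $\tau>0$, this function is smooth in $\tau$ and along $\nu$, with $2\partial_\tau w=\partial_\nu^2w\ge0$. If a smooth function $\phi$ touches $w$ from below, then at the touching point
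$$\lambda_d(\nabla^2\phi)\le\partial_\nu^2\phi\le\partial_\nu^2w=2\partial_\tau\phi .$$
The right-hand side is nonnegative, so $w$ is a supersolution for $k=d$. Thus $\kappa_d\le w(0,1)=r\sqrt{2/\pi}$, and (a) gives equality.

**(c)** The lower bound follows from (a). For the upper bound, work in the principal axes and apply Lemma 5.1 with $p=0$, $H=\operatorname{diag}(a_i^2)/a_k$ and $n=T$. Then $W\ge h-a_k/2$ and $\lambda_k(H)=a_k$, so $\kappa_k\le a_k$.

**(d)** Let $\omega=\mathbb Eh(\Gamma)$ and $\psi(z)=\mathbb Eh(z+b\Gamma)$ for some $b>0$. The function $\psi$ is smooth and convex, and $\psi\ge h$. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2\psi(z)=b^{-1}\,\mathbb E\big[\Gamma^\top\nabla h(z+b\Gamma)\big]\le\omega/b .$$
Hence $\lambda_k(\nabla^2\psi)\le\omega/(bk)$, and $\psi(z)+\tau\omega/(2bk)$ is a supersolution. Comparison gives $\kappa_k\le b\omega+\omega/(2bk)$. Taking $b=1/\sqrt{2k}$ completes the proof. $\square$
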